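# Cyclic Policies in Linear Bandits with Memory: from Worst-Case to Instance-Wise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear bandits with memory model satiation and growth by letting the last $m$ actions reshape the current rewards. A standard way to learn them is to compete with cyclic policies, since the best cycle of length at most $L$ loses only $\Delta(L)=\mathcal O(mR/L)$ per round, where $R$ bounds the rewards. We determine how far this guarantee can be improved. In the worst case it is optimal: for every rotting exponent, we build instances of dimension at most $23m$, independent of $L$, on which every policy using at most $L$ distinct actions loses $\Omega(mR/(m+L))$ per round. On a fixed instance it is never tight, as the losses $\Delta(L)$ are always summable. We then characterize the rates that a fixed instance can force. A nonincreasing function $\phi$ is a lower bound on $\Delta$ for some instance, up to a constant, if and only if $L\phi(L)$ exceeds $\varepsilon$ at only $\mathcal O(\log(1/\varepsilon))$ dyadic values of $L$. For $m=1$, this count also determines the dimension required, up to an additive constant.

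## 1 Introduction

A recommender that accounts for satiation must vary its suggestions, and the simplest way to do so is to loop over a playlist. How long must the playlist be for the loop to be almost as good as the best unrestricted schedule? Clerici, Laforgue, and Cesa-Bianchi (2023) met this question when they introduced linear bandits with memory (LBMs). In their model, actions are vectors in $\mathbb R^d$, and the last $m$ actions modify the user's preferences through a power $\gamma$ of a matrix built from them. They prove that cycles of length $L$ approach the optimal average reward at rate $mR/L$. Their regret bound balances this approximation error against the cost of learning a cycle.

They also give a matching example and conclude that the approximation error cannot be improved. That example shows that one particular block, which maximizes their proxy reward and wastes its first $m$ actions, attains the bound. On the same instance, however, a cycle of length $m+1$ is exactly optimal. The example therefore leaves open whether cyclic policies themselves are limited to the rate $1/L$.

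There is a good reason to expect a faster rate. In fixed dimension, every long sequence of actions nearly repeats itself, and it can be closed into a cycle cheaply where it does. We quantify this effect. Near-repetitions can be avoided at any prescribed time scale, so the rate $1/L$ is optimal in the worst case. But each additional scale at which they are avoided doubles the number of distinguishable states that are needed, so a single instance can be hard at only a few scales. Our constructions show that this is the only obstruction.

**Contributions.**

- We prove that the rate $mR/(m+L)$ is optimal for every $\gamma<0$, in dimension independent of $L$. The lower bound covers all policies using at most $L$ distinct actions. For $\gamma>0$ we obtain the same dependence on $L$.
- For every $m\ge1$ and $\gamma\neq0$, we characterize the lower bounds that can hold on a single instance.
- We deduce that the loss on a fixed instance is always $o(1/L)$, and that nothing stronger holds for all large $L$. Along well-chosen lengths it is $\mathcal O(L^{-1-2/(dm)})$, and the exponent cannot exceed $1+2/(d-20m)$ when $d>20m$.
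- We show that, already for $m=1$ and $d=23$, worst-case regret $\tilde{\mathcal O}(\sqrt T)$ requires playing $\tilde\Omega(\sqrt T)$ distinct actions. Without memory, $\mathcal O(\log T)$ actions suffice in fixed dimension.

**Related works.** The $T^{3/4}$ regret bound of Clerici et al. (2023) was improved to order $\sqrt T$ by Ann et al. (2026), who sharpen the estimation analysis and keep the cyclic approximation. Liu and Jia (2026) replace cycles by Bellman planning, and prove nearly matching regret bounds for general memory maps. Their lower bound comes from uncertainty about the parameter, whereas ours hold when it is known. Cyclic approximations also appear in recharging bandits (Kleinberg and Immorlica, 2018), last switch dependent bandits (Laforgue et al., 2022), and bandits with latent dynamics (Hwang et al., 2026). We know of no earlier lower bound for LBMs that applies to all cycles of a given length.

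Approximation by periodic orbits is a classical topic in ergodic optimization (Jenkinson, 2019). For Hölder rewards on finite-alphabet shifts and on hyperbolic systems, the rate is superpolynomial (Bressaud and Quas, 2007; Bochi and Garibaldi, 2019). Here the alphabet is a subset of $\mathbb R^d$, and the rates are polynomial. We borrow two classical ideas. Our upper bound uses the change of variables of Minty (1962). Our lower bounds run the binary odometer on a Cantor set, where small squared distances must account for a large displacement. This mechanism underlies the counterexample of Whitney (1935) and the Aubry sets of Mather (2004).

**Notation.** We write $\mathcal B_d$ for the Euclidean unit ball, $\|\cdot\|$ for the Euclidean norm, and $\gamma^+=\max\{\gamma,0\}$. A block is a finite nonempty sequence of actions. Blocks are written in bold, and $|\mathbf a|$ is the length of $\mathbf a$. The positive constants $c$ and $C$ may change from line to line.

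## 2 Model

An LBM consists of a nonempty action set $\mathcal A\subseteq\mathcal B_d$, a parameter $\theta^*\in\mathcal B_d$, a memory size $m\ge1$, and an exponent $\gamma\in\mathbb R$. The expected reward at time $t$ is
$$
r_t=\Big\langle a_t,\Big(I_d+\sum_{s=1}^m a_{t-s}a_{t-s}^\top\Big)^{\gamma}\theta^*\Big\rangle,
$$
with $a_t=0$ for $t\le0$. The instance is rotting if $\gamma<0$ and rising if $\gamma>0$. Observation noise plays no role below, so we call $r_t$ the reward. Let $R$ be the supremum of $|r_t|$ over all times and action sequences, so that $R\le(m+1)^{\gamma^+}$. Let $\mathrm{OPT}_T$ be the supremum of $\sum_{t\le T}r_t$.

For a block $\mathbf a$, let $W(\mathbf a)$ be the reward collected over one period of its two-sided periodic repetition. Define
$$
g=\sup_{\mathbf a}\frac{W(\mathbf a)}{|\mathbf a|},\qquad
\Delta(L)=g-\sup_{|\mathbf a|\le L}\frac{W(\mathbf a)}{|\mathbf a|}.
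$$
Define $\Gamma(L)$ like $\Delta(L)$, but with the supremum taken over blocks of any length that contain at most $L$ distinct actions. Both functions are nonincreasing, and $0\le\Gamma\le\Delta$. We prove upper bounds for $\Delta$ and lower bounds for $\Gamma$, so each result applies to both.

The next proposition restates the approximation argument of Clerici et al. (2023, Proposition 2) in this notation.

**Proposition 1.** *For all $\ell,T\ge1$,*
$$
\sup_{|\mathbf a|=\ell}W(\mathbf a)\ge g\ell-2mR
\qquad\text{and}\qquad|\mathrm{OPT}_T-gT|\le2mR .
$$
*Hence $\Delta(L)\le2R\min\{1,m/L\}$. Moreover, every sequence with at most $L$ distinct actions satisfies*
$$
\mathrm{OPT}_T-\sum_{t=1}^Tr_t\ge T\,\Gamma(L)-4mR. \tag{1}
$$

*Proof.* Changing what precedes a block affects only its first $m$ rewards, and so changes its total by at most $2mR$. In a periodic sequence with average reward $g'$, some $\ell$ consecutive actions earn at least $g'\ell$. Letting $g'\to g$ shows that both $\sup_{|\mathbf a|=\ell}W(\mathbf a)$ and $\mathrm{OPT}_\ell$ are at least $g\ell-2mR$. Conversely, $\sum_{t\le T}r_t\le W(a_1\dots a_T)+2mR$ for every sequence. The remaining claims follow, using also $\Delta\le2R$. ∎

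**Example 1 (Orthogonal actions).** The tightness example of Clerici et al. (2023, Proposition 3) has $d=m+1$, $\gamma\le0$, $\mathcal A=\{0,e_1,\dots,e_d\}$, and $\theta^*=(1,\dots,1)/\sqrt d$. No reward exceeds $1/\sqrt d$, and the cycle $e_1\dots e_d$ earns this amount at every step. Thus $\Delta(L)=0$ for all $L\ge m+1$.

## 3 Approximation Analysis

We first let the instance depend on $L$, and then keep it fixed as $L$ grows. All the lower bounds come from one construction, described in Section 4. Proofs omitted from the main text are in Appendix A.

### 3.1 Worst Case

**Theorem 1.** *Let $m,L\ge1$ and $\gamma\ne0$. There is an LBM with memory $m$ and exponent $\gamma$, of dimension at most $23m$, with at most $64(m+L)$ actions and $R\ge1/\sqrt{8m}$, such that*
$$
\Gamma(L)\ge c\,\frac{mR}{m+L}.
$$
*The constant $c>0$ depends only on $\gamma$ if $\gamma<0$, and only on $(m,\gamma)$ if $\gamma>0$.*

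Proposition 1 gives $\Delta(L)\le4mR/(m+L)$. In the rotting case, the worst-case value of $\Delta(L)/R$ in any dimension $d\ge23m$ is therefore of order $m/(m+L)$, uniformly in $m$ and $L$. No other proxy reward or rule for selecting the block can improve this order.

**Remark 1 (Number of distinct actions).** Inequality (1) holds on every run, so it covers adaptive and randomized learners, even if they know $\theta^*$. Take $m=1$, $d=23$, and $\gamma\neq0$. A learner restricted to $L$ distinct actions of its own choice has worst-case regret at least $cT/L-C$. Regret $\tilde{\mathcal O}(\sqrt T)$ thus requires $L=\tilde\Omega(\sqrt T)$. In stationary linear bandits, phased elimination with optimal designs attains regret $\tilde{\mathcal O}(d\sqrt T)$ with $\mathcal O(d^2\log T)$ distinct actions (Lattimore and Szepesvári, 2020, Chapters 21–22).

### 3.2 Fixed Instances

For a nonincreasing function $\phi:\{1,2,\dots\}\to[0,\infty)$, we count the dyadic scales at which $\phi(L)$ is comparable to $1/L$:
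$$
S_\phi(\varepsilon)=\#\{k\ge0:\ 2^k\phi(2^k)>\varepsilon^2\},\qquad
\dim\phi=\limsup_{\varepsilon\to0}\frac{S_\phi(\varepsilon)}{\log_2(1/\varepsilon)}.
$$
The quantity $\dim\phi$ is monotone in $\phi$, and does not change when $\phi$ is multiplied by a positive constant. It equals $s$ for $\phi(L)=L^{-1-2/s}$, and it is infinite for $\phi(L)=1/(L\log^{10}(2L))$. It depends on how many scales are hard, and not on where they lie.

**Theorem 2.** *There is a constant $C=C(m,\gamma)$ such that every LBM satisfies, for all $\varepsilon>0$,*
$$
S_\Delta(\varepsilon)\le\log_2(4m)+dm\log_2(1+C/\varepsilon).
$$
*In particular, $\dim\Delta\le dm$.*

Conversely, every rate with a logarithmic count can be forced.

**Theorem 3.** *Let $m\ge1$ and $\gamma\ne0$. Let $\phi$ be nonincreasing, and let $n>\dim\phi$ be an integer. There are a constant $c>0$ and an LBM with memory $m$ and exponent $\gamma$, of dimension at most $n+20m$, such that $\Gamma(L)\ge c\,\phi(L)$ for all $L\ge1$.*

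Hence some LBM satisfies $\Delta\ge c\phi$ for some $c>0$ **if and only if** $\dim\phi<\infty$. For $m=1$, the smallest dimension in which this happens lies between $\dim\phi$ and $\dim\phi+21$. The following rates are consequences.

**Corollary 1.** *Fix $m\ge1$ and $\gamma\ne0$. Below, $C$ depends only on $(m,\gamma)$.*

*(a) Every LBM satisfies $\sum_{L\ge1}\Delta(L)\le Cd$. In particular, $\Delta(L)=o(1/L)$.*

*(b) For every positive sequence $\eta_L\to0$, some LBM of dimension at most $23m$ has $\Gamma(L)\ge\eta_L/L$ for infinitely many $L$.*

*(c) Every LBM satisfies $\Delta(L)\le CL^{-1-2/(dm)}$ for infinitely many $L$.*

*(d) If $0<s<d-20m$, some LBM of dimension $d$ has $\Gamma(L)\ge cL^{-1-2/s}$ for some $c>0$ and all $L$.*

For $m=1$, the best exponent that can be guaranteed along a subsequence of lengths is thus $1+2/d+\mathcal O(1/d^2)$. On the instances in (d), every fixed cyclic policy has linear regret, and so does every policy confined to a fixed finite subset of $\mathcal A$.

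**Remark 2 (Rising instances).** Clerici et al. (2023) observe that optimal policies are stationary in the isotropic rising case. Our results show that this observation requires assumptions on the instance. Our rising instances have negative rewards, which the model allows.

## 4 Hard Instances

The optimal policy in our instances increments a binary counter. A policy with few actions cannot visit enough values of the counter, so it must sometimes alter digits. Altering digit $i$ costs at least a constant times $\delta_i^2$, for a weight $\delta_i$ of our choice, and it moves the counter by $2^i$.

**The counter.** Call $D:X\times X\to[0,\infty)$ an *$n$-dimensional cost* on a set $X$ if
$$
D(x,x')=\langle u(x),w(x')\rangle-\langle z(x),z(x')\rangle
$$
for maps $z:X\to\mathbb R^n$ and $u,w:X\to\mathbb R^3$ whose values have norm at most $1/2$. In particular, $D\le1$.

We view $x\in\{0,1\}^{\mathbb N}$ as the binary expansion $\sum_{i\ge0}x_i2^i$. Addition of $1$ with carry is a bijection, which sends the all-ones string to zero. Nonnegative integers are identified with their expansions.

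**Lemma 1.** *Let $n\ge1$ and $0<\lambda<2^{-1/n}$. Let $(\delta_i)_{i\ge0}$ be weights whose nonzero terms are distinct elements of $\{1,\lambda,\lambda^2,\dots\}$, and set*
$$
\mu_k=\min_{0\le i<k}2^{-i}\delta_i^2\qquad(k\ge1).
$$
*There is an $n$-dimensional cost on $\{0,1\}^{\mathbb N}$ with $D(x,x+1)=0$ for all $x$, such that every cyclic sequence $x_1,\dots,x_J=x_0$ taking at most $2^{k-1}$ distinct values satisfies*
$$
\sum_{j=1}^JD(x_{j-1},x_j)\ge c\,\mu_kJ,\qquad c=c(n,\lambda)>0.
$$
*If $\delta_i=0$ for all $i\ge k$, then $z,u,w$ depend only on the first $k$ digits.*

**The embedding.** The next lemma realizes any such cost in an LBM. Each action carries a label $p\in\mathbb Z/4\mathbb Z$, which orients time, and a value $x\in X$. We consider sequences in which each step is either idle (the zero vector) or a *play* $a(p,x)$. The *predecessors* of a play are the plays in the previous $m$ steps. A play is *faulty* if one of its predecessors has a label of the same parity.

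**Lemma 2.** *Let $m\ge1$ and $\gamma\neq0$. There are numbers $\bar g$, $H(0),\dots,H(3)$, and $c>0$, depending only on $(m,\gamma)$, and only on $\gamma$ if $\gamma<0$, with the following property. For every $n\ge0$ and every $n$-dimensional cost $D$, there are vectors $a(p,x)\in\mathcal B_{n+20}$ and $\theta_0$, with $\|\theta_0\|^2=8$ and $|\langle a(0,x),\theta_0\rangle|=1$, such that rewards computed with $\theta_0$ satisfy:*

*(a) If $a(p-1,x)$ is the only predecessor of $a(p,x')$ and $D(x,x')=0$, the reward of $a(p,x')$ is $\bar g+H(p)-H(p-1)$.*

*(b) Suppose one period of a periodic sequence contains the plays $a(p_1,x_1),\dots,a(p_J,x_J)$ in this order, and $f$ of them are faulty. With $x_0=x_J$, the reward over this period is at most*
$$
J\bar g-c\Big(f+\sum_{j=1}^JD(x_{j-1},x_j)\Big).
$$

Interleaving orthogonal copies of this embedding fills the idle steps.

**Proposition 2.** *Let $m\ge1$, $\gamma\ne0$, and $N=\lfloor m/2\rfloor+1$. Take $n,\lambda,(\delta_i)$ as in Lemma 1.*

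*(i) Some LBM of dimension $n+20N$ satisfies $\Gamma(L)\ge c\mu_k$ whenever $k\ge1$ and $L\le2^{k-1}$.*

*(ii) Some LBM of dimension $(n+20)N$, with $R\ge1/\sqrt{8m}$, satisfies $\Gamma(L)\ge cR\mu_k$ whenever $k\ge1$ and $L\le m2^{k-3}$.*

*The constant $c$ depends only on $m,\gamma,n,\lambda$. In (ii), it does not depend on $m$ if $\gamma<0$.*

*Proof.* Place $N$ copies of the construction of Lemma 2 in orthogonal subspaces. For (i), the first copy uses the cost of Lemma 1, and the others use the zero cost with $n=0$. For (ii), all copies use the cost of Lemma 1. Let $\mathcal A$ be the union of their actions. Let $\theta^*$ be the concatenation of their vectors $\theta_0$, multiplied by $\omega=1/\sqrt{8N}$, so that $\|\theta^*\|=1$.

The memory matrix is block diagonal. Each copy therefore sees the steps of the other copies as idle, and its rewards are those of Lemma 2 multiplied by $\omega$. In particular,
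$$
1/\sqrt{8m}\le\omega\le R\le\sqrt8\,\omega\,(m+1)^{\gamma^+}. \tag{2}
$$

Visit the copies in turn, playing $a(j\bmod4,\,j)$ at the $j$-th visit to each. Since $N\le m<2N$, every play after the first $N$ has exactly one predecessor in its copy. By Lemma 2(a), the first $T$ rewards sum to $\omega\bar gT$ up to a bounded term. Proposition 1 then gives $g\ge\omega\bar g$.

Now fix one representation $(p,x)$ for each action, and consider a block $\mathbf a$ of length $\ell$ with at most $L$ distinct actions. Call a copy *poor* if it uses the cost of Lemma 1 and contributes at most $2^{k-1}$ distinct actions to $\mathbf a$. Let $P$ be the number of plays per period that are faulty or belong to a poor copy. Summing Lemma 2(b) over the copies, and using Lemma 1 and $\mu_k\le1$, we obtain
$$
g\ell-W(\mathbf a)\ge c\,\omega\mu_kP. \tag{3}
$$

Within a copy, two nonfaulty plays of the same parity are at least $m+1$ steps apart. Each copy thus has at most $2\ell/(m+1)$ nonfaulty plays per period.

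In case (i), the first copy is poor, so $P\ge\ell-2(N-1)\ell/(m+1)\ge\ell/(m+1)$. In case (ii), at most $L/2^{k-1}\le m/4$ copies are not poor, so $P\ge\ell/2$. Both claims follow from (2) and (3). ∎

It remains to choose the weights. Giving the largest weights to the most significant digits of a finite counter yields Theorem 1. Giving them to the least significant digits yields Corollary 1(d). For Theorem 3, we order the digits according to $\phi$.

## 5 Conclusions and open problems

The cyclic approximation of Clerici et al. (2023) is optimal in the worst case, even against arbitrary policies with the same number of distinct actions. On a fixed instance it is never tight, and the rates that can be forced are described by a count of dyadic scales. Three questions remain. For $m\ge2$, the largest possible value of $\dim\Delta$ is only known to lie between $d-20m$ and $dm$. For $\gamma>0$, Theorem 1 does not give the optimal dependence on $m$. Finally, we have not determined the smallest dimension in which the worst-case rate $1/L$ occurs.

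## A Technical Proofs

### A.1 Proof of Theorem 1

Let $k\ge1$ be the least integer with $L\le m2^{k-3}$. Then $m2^k\le16(m+L)$. Take $n=3$ and $\lambda=2^{-1/2}$. Set $\delta_i=\lambda^{k-1-i}$ for $i<k$, and $\delta_i=0$ otherwise. Then
$$
\mu_k=2^{1-k}\ge\frac{m}{8(m+L)},
$$
and Proposition 2(ii) gives the bound in dimension $23N\le23m$. The vector $a(p,x)$ built in Section A.6 depends on $x$ only through $z(x),u(x),w(x)$, and hence only through its first $k$ digits. There are therefore at most $4N2^k\le64(m+L)$ actions. ∎

### A.2 Proof of Theorem 2

We start with a pigeonhole principle for several scales.

**Lemma 3.** *Let $K\subseteq\{1,\dots,n\}$, and color $2^n$ consecutive integers with fewer than $2^{|K|}$ colors. Then there are integers $i<j$ of the same color with $2^{k-1}\le j-i<2^k$ for some $k\in K$.*

*Proof.* Suppose not. Let $M_k$ be the largest number of integers of one color in an interval of $2^k$ integers. We have $M_0=1$ and $M_k\le2M_{k-1}$. If $k\in K$, integers of one color in such an interval differ by less than $2^{k-1}$, so $M_k\le M_{k-1}$. Hence $M_n\le2^{n-|K|}$, and at least $2^{|K|}$ colors are needed. ∎

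**Exchanging two transitions.** Let $B$ be the power of two with $m\le B<2m$. For $\mathbf b\in\mathcal A^B$, let $s(\mathbf b)\in\mathbb R^{dm}$ be its last $m$ actions. Let $\Phi(s,\mathbf b)$ be the total reward of $\mathbf b$ when it is played after $s\in\mathcal B_d^m$. For a concatenation of such blocks,
$$
W(\mathbf b_1\dots\mathbf b_\ell)=\sum_{i=1}^{\ell}\Phi\big(s(\mathbf b_i),\mathbf b_{i+1}\big),\qquad\mathbf b_{\ell+1}=\mathbf b_1 .
$$

The function $\Phi$ is smooth in the actions and in $\theta^*$. Its gradient and Hessian in $s$ are bounded on the convex set $\mathcal B_d^m$, in Euclidean and operator norm respectively, by some $\Lambda=\Lambda(m,\gamma)>0$. Indeed, a first or second directional derivative involves at most $2m+B+1$ vectors and can be computed in their span. Compactness thus gives a bound that does not depend on $d$.

Consider two pairs $(s_1,\mathbf b_1)$ and $(s_2,\mathbf b_2)$, and write $q_i=\nabla_s\Phi(s_i,\mathbf b_i)$. Taylor's theorem and the inequality $\langle x,y\rangle\le\|x+y\|^2/4$ give
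$$
\begin{aligned}
&\Phi(s_1,\mathbf b_1)+\Phi(s_2,\mathbf b_2)-\Phi(s_2,\mathbf b_1)-\Phi(s_1,\mathbf b_2)\\
&\qquad\le\big\langle q_1-q_2+\Lambda(s_1-s_2),\,s_1-s_2\big\rangle
\le\|\zeta(s_1,\mathbf b_1)-\zeta(s_2,\mathbf b_2)\|^2,
\end{aligned} \tag{4}
$$
where
$$
\zeta(s,\mathbf b)=\frac{\nabla_s\Phi(s,\mathbf b)+2\Lambda s}{2\sqrt\Lambda}.
$$
The map $\zeta$ takes values in the ball of radius $\rho=\sqrt\Lambda\,(1/2+\sqrt m)$ in $\mathbb R^{dm}$. By the volumetric covering bound, this ball can be partitioned into $Q\le(1+6\rho/\varepsilon)^{dm}$ cells of diameter at most $\varepsilon/\sqrt2$.

**Splitting a long cycle.** Call $g|\mathbf a|-W(\mathbf a)$ the *deficit* of $\mathbf a$. It is at least $|\mathbf a|\,\Delta(|\mathbf a|)\ge0$. Suppose that $K$ is a finite set of positive integers with $2^{|K|}>Q$ and
$$
\eta:=\min_{k\in K}B2^k\Delta(B2^k)>\varepsilon^2 .
$$
Let $n=\max K$ and $J\ge1$. By Proposition 1, some cycle $\mathbf b_1\dots\mathbf b_{J2^n}$ has deficit at most $2mR+1$. Color each index $i$ by the cell containing $\zeta(s(\mathbf b_i),\mathbf b_{i+1})$, and divide the indices into $J$ intervals of length $2^n$.

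In each interval, take the pair $i<j$ given by Lemma 3. Replace the transitions $\mathbf b_i\to\mathbf b_{i+1}$ and $\mathbf b_j\to\mathbf b_{j+1}$ by $\mathbf b_i\to\mathbf b_{j+1}$ and $\mathbf b_j\to\mathbf b_{i+1}$. This splits off the cycle $\mathbf b_{i+1}\dots\mathbf b_j$, and by (4) it lowers the total reward by at most $\varepsilon^2/2$. Different intervals involve different transitions. We thus obtain $J+1$ cycles whose deficits sum to at most $2mR+1+J\varepsilon^2/2$.

Each cycle that was split off has length in $[B2^{k-1},B2^k)$ for some $k\in K$. Its deficit is therefore at least $B2^{k-1}\Delta(B2^k)\ge\eta/2$. Hence
$$
J\eta/2\le2mR+1+J\varepsilon^2/2,
$$
which is false for large $J$.

It follows that at most $\log_2Q$ powers of two above $B$ are counted by $S_\Delta(\varepsilon)$. There are $1+\log_2B\le\log_2(4m)$ other powers of two. The theorem holds with $C=6\rho$. ∎

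### A.3 Proof of Theorem 3

Choose $s$ with $\dim\phi<s<n$, and let $\lambda=2^{-1/s}<2^{-1/n}$. Set $f_0=\phi(1)$, and $f_i=2^i\phi(2^{i-1})$ for $i\ge1$. Then
$$
\#\{i:f_i\ge\varepsilon^2\}\le1+S_\phi(\varepsilon/2).
$$
Hence $f_i\to0$, and there is a constant $C$ such that
$$
\#\{j:f_j\ge f_i\}\le\frac s2\log_2(1/f_i)+C\qquad\text{whenever }f_i>0 .
$$
Rank the positive $f_i$ in nonincreasing order, starting from rank $0$, and let $\pi(i)$ be the rank of $f_i$. Put $\delta_i=\lambda^{\pi(i)}$ if $f_i>0$, and $\delta_i=0$ otherwise. The last display gives $\delta_i^2\ge2^{-2C/s}f_i$ for all $i$.

Given $L$, let $k\ge1$ be the least integer with $L\le2^{k-1}$. For $1\le i<k$ we have $2^{i-1}<L$. Monotonicity of $\phi$ then gives $2^{-i}f_i\ge\phi(L)$ for all $0\le i<k$. Thus $\mu_k\ge2^{-2C/s}\phi(L)$. The weights do not depend on $L$, so Proposition 2(i) proves the theorem. ∎

### A.4 Proof of Corollary 1

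(a) By Proposition 1, $L\Delta(L)\le U:=2m(m+1)^{\gamma^+}$. Monotonicity and Theorem 2 give
$$
\sum_{L\ge1}\Delta(L)\le\sum_{k\ge0}2^k\Delta(2^k)=\int_0^US_\Delta(\sqrt t)\,dt\le Cd .
$$
A nonincreasing summable sequence is $o(1/L)$.

(b) Choose $0=k_0<k_1<\cdots$ such that $j\,\eta_{2^{k_j}}\le2^{-k_{j-1}}$ for all $j\ge1$. Set $\phi(1)=1$ and
$$
\phi(L)=2^{-k_{j-1}-k_j}\qquad\text{for }2^{k_{j-1}}<L\le2^{k_j}.
$$
The sequence $(2^k\phi(2^k))_{k\ge1}$ is a rearrangement of $(2^{-i})_{i\ge0}$, so $\dim\phi=2$. Apply Theorem 3 with $n=3$. At $L=2^{k_j}$ it gives $\Gamma(L)\ge cj\,\eta_L/L$, which suffices for large $j$.

(c) Let $C_0$ be the constant of Theorem 2, and let $\varepsilon\le C_0$. At most $\log_2(4m)+dm\log_2(2C_0/\varepsilon)$ scales are counted by $S_\Delta(\varepsilon)$. Some power of two $L\le4m(2C_0/\varepsilon)^{dm}$ therefore satisfies
$$
L\Delta(L)\le\varepsilon^2\le4C_0^2\,(4m/L)^{2/(dm)}.
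$$
Let $\varepsilon\to0$. Either infinitely many values of $L$ arise, or $\Delta$ vanishes at one of them and hence at all larger lengths.

(d) Apply Theorem 3 with $\phi(L)=L^{-1-2/s}$ and $n=d-20m$, adding zero coordinates if needed. ∎

### A.5 Proof of Lemma 1

**A Cantor set.** Index the standard basis of $\mathbb R^n$ modulo $n$. Put $b_i=\delta_ie_j$ if $\delta_i=\lambda^j$, and $b_i=0$ if $\delta_i=0$. Define $Z(x)=\sum_ix_ib_i$, so that $\|Z(x)\|\le M:=1/(1-\lambda)$.

Suppose that the largest weight of a digit at which $x$ and $x'$ differ is $\lambda^j$. In coordinate $j\bmod n$, the vectors $Z(x)$ and $Z(x')$ then differ by at least $\lambda^j-\sum_{l\ge1}\lambda^{j+ln}$. Hence
$$
\|Z(x)-Z(x')\|\ge\frac{1-2\lambda^n}{1-\lambda^n}\,\delta_i\qquad\text{whenever }x_i\ne x_i'. \tag{5}
$$
The constant is positive because $\lambda^n<1/2$.

**The carry.** Let $\iota(x)$ be the position of the first zero of $x$, or $\infty$ if there is none. With the conventions $b_\infty=0$ and $\delta_\infty=0$, define
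$$
v(x)=Z(x+1)-Z(x)=b_{\iota(x)}-\sum_{i<\iota(x)}b_i,\qquad
y(x)=\sum_{i<\iota(x)}\sqrt{\delta_i}+\sum_{i\le\iota(x)}\sqrt{\delta_i}.
$$
Note that $0\le y\le2/(1-\sqrt\lambda)$. If $\iota=\iota(x)<\iota'=\iota(x')$, then
$$
\|v(x)-v(x')\|\le2\sum_{\iota\le i\le\iota'}\delta_i
\qquad\text{and}\qquad
y(x')-y(x)\ge\sum_{\iota\le i\le\iota'}\sqrt{\delta_i}.
$$
Consequently, for all $x$ and $x'$,
$$
\|v(x)-v(x')\|\le2\big(y(x)-y(x')\big)^2. \tag{6}
$$

**The cost.** Let
$$
D_0(x,x')=\|Z(x+1)-Z(x')\|^2+2\big\langle v(x)-v(x'-1),Z(x')\big\rangle+4M\big(y(x)-y(x'-1)\big)^2 .
$$
Clearly $D_0(x,x+1)=0$. By (6), $D_0(x,x')\ge\|Z(x+1)-Z(x')\|^2$. When we expand, the terms $\langle v(x),Z(x')\rangle$ cancel, leaving
$$
D_0(x,x')=V(x)+V'(x')-8M\,y(x)\,y(x'-1)-2\langle Z(x),Z(x')\rangle,
$$
where $V$ and $V'$ are bounded in terms of $\lambda$. For a small enough $\eta=\eta(\lambda)>0$, the function $D=\eta^2D_0$ is thus an $n$-dimensional cost, with
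$$
z(x)=\sqrt2\,\eta Z(x),\qquad u(x)=\eta\big(V(x),1,y(x)\big),\qquad w(x')=\eta\big(1,V'(x'),-8My(x'-1)\big).
$$
If $\delta_i=0$ for $i\ge k$, all these maps depend only on the first $k$ digits.

**Cyclic sequences.** Choose a set $U$ of exactly $2^{k-1}$ residues modulo $2^k$ that contains the residues of $x_1,\dots,x_J$. Define $F$ on $\mathbb Z/2^k\mathbb Z$ by $F(0)=0$, with $F(x+1)-F(x)$ equal to $1$ on $U$ and to $-1$ elsewhere. These increments sum to zero, so $F$ is well defined. We evaluate $F$ on strings through their first $k$ digits, and claim that
$$
D(x,x')\ge c\,\mu_k\big(F(x+1)-F(x')\big). \tag{7}
$$
If $x+1$ and $x'$ agree in their first $k$ digits, the right-hand side is zero. Otherwise, let $i<k$ be the highest of these digits at which they differ. Their residues differ by less than $2^{i+1}$, so $F(x+1)-F(x')\le2^{i+1}$. By (5), $D(x,x')\ge c\delta_i^2\ge c\mu_k2^i$, which proves (7).

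Finally,
$$
\sum_{j=1}^J\big(F(x_{j-1}+1)-F(x_j)\big)=\sum_{j=1}^J\big(F(x_j+1)-F(x_j)\big)=J,
$$
so summing (7) around the cycle proves the lemma. ∎

### A.6 Proof of Lemma 2

Let $\kappa>0$ be small. The symbols $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to0$. They are uniform in $n$, in the cost, and in the sequence played. If $\gamma<0$, they are also uniform in $m$. Set
$$
\sigma=-\operatorname{sign}(\gamma),\qquad
\rho=\tfrac14+\sqrt\kappa,\qquad
\chi=\frac{|(1+\rho)^\gamma-1|}{\rho}.
$$
For $p\in\{0,1,2,3\}$, with subscripts read modulo $4$, set
$$
\beta_p=e^{-2\sigma\kappa^2p},\qquad
G_p=\frac1\chi\Big(\sigma-\frac{2(\sigma+\kappa)}{\beta_p+\beta_{p+1}}\Big).
$$
Then $\chi$ tends to a positive limit, $\beta_p=1+\mathcal O(\kappa^2)$, and $G_p=\mathcal O(\kappa)$.

**The actions.** Write
$$
\mathbb R^{n+20}=\mathbb R^2\oplus\mathbb R^n\oplus E_0\oplus E_1\oplus E_2\oplus E_3\oplus\mathbb R^2,\qquad E_p=\mathbb R^4 .
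$$
Let $e_0,e_1$ be the basis of the first summand, and let $[p]$ be the parity of $p$. Define
$$
\theta_0=2\sigma(e_0+e_1),\qquad a(p,x)=\frac{\beta_p}2\,e_{[p]}+\xi(p,x),
$$
where $\xi(p,x)$ has the following components and is zero elsewhere:

- $(-1)^p\sqrt\kappa\,z(x)$ in $\mathbb R^n$;
- $\sqrt\kappa\,(u(x),G_p/\kappa)$ in $E_p$;
- $\sqrt\kappa\,(w(x),1)$ in $E_{p-1}$;
- a nonnegative entry in coordinate $[p]$ of the last summand, chosen so that $\|a(p,x)\|^2=\rho$.

Without the last entry, the squared norm of $a(p,x)$ is $1/4+\mathcal O(\kappa)$, so this choice is possible for small $\kappa$. We have $\|\xi(p,x)\|=\mathcal O(\kappa^{1/4})$ and $\langle a(p,x),\theta_0\rangle=\sigma\beta_p$. Labels $p$ and $p+1$ share coordinates only in $\mathbb R^n$ and $E_p$, so
$$
\langle a(p,x),a(p+1,x')\rangle=G_p+\kappa D(x,x'). \tag{8}
$$

**Orientation.** Let $\tau_p=(\beta_p-\beta_{p+1})/(\beta_p+\beta_{p+1})$. Then $\tau_0=\tau_1=\tau_2=\sigma\tanh(\kappa^2)$ and $\tau_3=-\sigma\tanh(3\kappa^2)$. Strict concavity of $\tanh$ on $[0,\infty)$ gives
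$$
\tau:=\frac{\sigma+\kappa}4\sum_p\tau_p=\frac{1+\sigma\kappa}{4}\big(3\tanh(\kappa^2)-\tanh(3\kappa^2)\big)>0 .
$$
The four numbers $(\sigma+\kappa)\tau_p-\tau$ sum to zero. There is therefore a function $h=\mathcal O(\kappa^2)$ on $\mathbb Z/4\mathbb Z$ with
$$
(\sigma+\kappa)\tau_p=\tau+h(p)-h(p+1).
$$
Set $\bar g=\sigma+\kappa+\tau$ and $H(p)=\sigma\beta_p-h(p)$. Consider a play with label $p$ and reward $r$, and let $q$ be the label of the previous play. Define its *adjusted reward* as
$$
\tilde r=r+H(q)-H(p).
$$
We have $\tilde r=r+\mathcal O(\kappa^2)$, and the adjustments cancel over a period.

**Plays with one predecessor.** Let $a=a(q,x)$ be the only predecessor of $a'=a(p,x')$. Since $(I+aa^\top)^\gamma=I-\sigma\chi\,aa^\top$, the reward is $\sigma\beta_p-\chi\beta_q\langle a,a'\rangle$. Hence
$$
\tilde r=\beta_q\big(\sigma-\chi\langle a,a'\rangle\big)-h(q)+h(p).
$$
Substituting (8) and the definitions of $G_p$ and $h$ gives
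$$
\tilde r=
\begin{cases}
\bar g-\chi\beta_q\kappa\,D(x,x')&\text{if }p=q+1,\\[2pt]
\bar g-2\tau-\chi\beta_q\kappa\,D(x',x)&\text{if }p=q-1.
\end{cases} \tag{9}
$$
The first line proves (a).

**Arbitrary plays.** Fix a play with label $p$. Let $M=I+\sum aa^\top$, where the sum runs over its predecessors. For $i\in\{0,1\}$, let $\nu_i$ be the sum of $\beta_q^2/4$ over the predecessors $a(q,x)$ with $[q]=i$. Summing over these same predecessors,
$$
Me_i=(1+\nu_i)e_i+\sum\frac{\beta_q}2\,\xi(q,x).
$$
The last sum has norm at most $\nu_i\cdot\mathcal O(\kappa^{1/4})$. Multiplying by $M^{-1}/(1+\nu_i)$ and using $M\succeq I$, we get
$$
\big\|M^{-1}e_i-(1+\nu_i)^{-1}e_i\big\|=\mathcal O(\kappa^{1/4}).
$$

The eigenvalues of $M^{-1}$ and the number $(1+\nu_i)^{-1}$ lie in $[1/(m+1),1]$. On this interval, $t\mapsto t^{-\gamma}$ is Hölder continuous with exponent $\alpha=\min\{1,|\gamma|\}$ and some constant $C$. If $\gamma<0$, one can take $C=\max\{1,|\gamma|\}$, which does not depend on $m$. Expanding $e_i$ in an eigenbasis of $M$ and applying Jensen's inequality yields
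$$
\big\|M^\gamma e_i-(1+\nu_i)^\gamma e_i\big\|\le C\,\big\|M^{-1}e_i-(1+\nu_i)^{-1}e_i\big\|^\alpha=o(1).
$$
Since $\theta_0=2\sigma(e_0+e_1)$, every play satisfies
$$
\tilde r=\sigma(1+\nu_{[p]})^\gamma+o(1). \tag{10}
$$

**Summing over a period.** Call $\bar g-\tilde r$ the *loss* of a play, and let $b=|(6/5)^\gamma-1|>0$. Fix $\kappa$ small enough. The $j$-th play falls into exactly one of the following cases.

1. *It is faulty.* Then $\nu_{[p_j]}\ge1/5$, and by (10) its loss is at least $3b/4$.
2. *It has no predecessor.* Then $\tilde r=\sigma+\mathcal O(\kappa^2)$, and its loss is at least $\kappa/2$.
3. *Its only predecessor has label $p_j-1$.* By (9), its loss is at least $\chi\kappa D(x_{j-1},x_j)/2$.
4. *Its only predecessor has label $p_j+1$.* By (9) and $D\ge0$, its loss is at least $2\tau$.
5. *It is not faulty and has at least two predecessors.* Then $\nu_{[p_j]}=0$, and by (10) its loss is at least $-b/4$.

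In case 5, the predecessors all have the same parity and lie within $m$ steps of each other. The latest of them, which is the previous play, is therefore faulty. Transfer a loss of $b/2$ from that play to the current one. Each faulty play makes at most one transfer, so afterwards every play in cases 1 and 5 has loss at least $b/4$.

Since $D\le1$, the $j$-th play now has loss at least
$$
c\,\big(\mathbb 1\{\text{play }j\text{ is faulty}\}+D(x_{j-1},x_j)\big),\qquad c=\min\{b/8,\ \kappa/2,\ \chi\kappa/2,\ 2\tau\}.
$$
Summing over a period proves (b). The choice of $\kappa$ depends only on $(m,\gamma)$, and only on $\gamma$ if $\gamma<0$. The same therefore holds for $\bar g$, $H$, and $c$. ∎
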